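# IDENTIFIABILITY OF CONTINUOUS GAUSSIAN MIXTURES WITH UNKNOWN MEAN AND COVARIANCE FUNCTIONS UNDER A RANK CONDITION

Claude

*Autonomous unpublished manuscript*

We study mixtures of $p$-variate Gaussian densities, indexed by a compact subset of $\mathbb R^n$, in which the mean function, the covariance function and the mixing measure are all unknown. The mean is assumed Lipschitz and the covariance $C^{1,1}$, with difference quotients uniformly of rank at least $40n+17$. Within this class, the mixture determines the possibly signed mixing measure, and both functions on its support, up to a bi-Lipschitz change of index. The rank condition is open, and it is dense when $p\ge 42n+16$. Its linear order in $n$ cannot be lowered. For large $p$ this gives a valid form of a theorem of Bruni and Koch, which is known to fail without further hypotheses.

*Key words and phrases.* Identifiability, Gaussian mixtures, unknown kernel, singular values, heat equation.

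**1. Problem statement.** Let $D\subset\mathbb R^n$ be compact, and let $N(x;\lambda)$ be the Gaussian density on $\mathbb R^p$ with mean and covariance $\lambda=(m,\Sigma)$. We ask whether

$$f(x)=\int_D N(x;\lambda(y))\,\mu(dy),\qquad x\in\mathbb R^p,\tag{1.1}$$

determines both the function $\lambda$ and the measure $\mu$. Analytically, (1.1) is an integral equation of the first kind whose kernel is among the unknowns. Statistically, it describes $p$ measurements that are jointly Gaussian given $n$ latent variables, with no parametric model for the effect of those variables.

Finite Gaussian mixtures are identifiable [10], [12], while unrestricted ones are not [9]. Bruni and Koch [2, Theorem 1 and Section 4(b)] asserted identifiability of $(\lambda,\mu)$, for all $n$ and $p$, in bounded classes of $C^1$ functions any two of which satisfy

$$\lambda(y)=\lambda'(y')\ \Longrightarrow\ y=y'.\tag{1.2}$$

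For $n=p=1$ and monotone $\lambda$, their Theorem 3 asserts uniqueness up to a change of variable.

The first assertion is false. Nguyen and Nguyen [7, Proposition 5.1 and Remark 5.3] give a counterexample with $n=p=1$ and a fixed smooth $\lambda$, and they locate the gap in the proof. Appending independent standard normal coordinates gives a counterexample for every $p$. The same paper describes the null space of the mixing operator on a prescribed compact parameter set when $p=1$, and derives geometric criteria for identifiability. Failure on parameter sets with interior is treated in [6].

We prove the conclusion of Bruni and Koch for every $n$, assuming that $m$ is Lipschitz, $\Sigma$ is $C^{1,1}$, and

$$s_\rho\big(\Sigma(y)-\Sigma(y')\big)\ge c_0|y-y'|,\qquad y,y'\in D,\tag{1.3}$$

for some $c_0>0$. Here $s_\rho$ is the $\rho$th largest singular value and $\rho=40n+17$. The condition concerns each function separately, so the images of two competing functions may cross, touch or overlap in any way. Without (1.2), uniqueness holds up to a change of variable, and no monotonicity is needed. We know of no earlier valid result giving this conclusion on an open class of functions $\lambda$ when $n\ge2$.

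Condition (1.3) requires $p\ge\rho$ unless $D$ is a point. Thus the theorem concerns many measurements and comparatively few latent variables, and it says nothing about $p=1$.

Section 2 contains three lemmas. In Section 3 we use them to build a superposition of Gaussian moment generating functions that concentrates at one parameter value. This gives uniqueness, after which we prove that (1.3) is generic for large $p$ and that the solution depends continuously on $f$ in compact classes. Section 4 examines the hypotheses and gives examples.

Testing with Gaussian wave packets near an extreme point of a support is familiar from analytic microlocal analysis [8] and from support theorems for analytic Radon transforms [1]. Here the rank condition takes the place of analyticity. Lemma 2 combines Tychonoff's series for the heat equation [11] with the convolution cutoffs of [5, Section 1.3].

**2. Notation and preliminary results.** We write $\mathcal M(D)$ for the finite signed measures on $D$ and $\mathcal P(D)$ for the probability measures. The function (1.1) is denoted by $T(\lambda,\mu)$, and $\lambda_*\mu$ is the image of $\mu$ under $\lambda$.

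Fix a closed ball containing $D$. Let $\mathcal L$ be the set of pairs $\lambda=(m,\Sigma)$ such that $m:D\to\mathbb R^p$ is Lipschitz and $\Sigma$ is a symmetric matrix function on that ball, with Lipschitz derivative, positive definite on $D$. Put

$$\Lambda(\rho)=\{\lambda\in\mathcal L:\ (1.3)\text{ holds for some }c_0>0\}.$$

The symbol $|\cdot|$ denotes a Euclidean or operator norm. Transposes never involve complex conjugation. We often use Weyl's inequality

$$s_{i+j-1}(A+B)\le s_i(A)+s_j(B).\tag{2.1}$$

The first lemma produces real coordinates on a space of matrices. It is essential that its constant does not depend on the space.

**LEMMA 1.** *Let $q\ge4d$. There is $c=c(q,d)>0$ with the following property. For every real vector space $W$ of real symmetric $q\times q$ matrices with $\dim W\le d$, there are a unit vector $\zeta\in\mathbb C^q$ and a complex $q\times d$ matrix $\Theta$, with columns of length at most one, such that*

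$$\zeta^TA\zeta=0,\qquad \Theta^TA\zeta\in\mathbb R^d,\qquad |\Theta^TA\zeta|\ge c\,s_{4d-1}(A),\qquad A\in W.\tag{2.2}$$

PROOF. We first find a unit vector $\zeta$ such that

$$\zeta^TA\zeta=0,\qquad |A\zeta|\ge c\,s_{2d}(A),\qquad A\in W+iW.\tag{2.3}$$

We use standard dimension theory of projective varieties [4]. In particular, $d$ quadratic forms have a common nonzero root in every complex subspace of dimension $d+1$.

For an endomorphism $\Xi$ of $\bigwedge^{2d}\mathbb C^q$, let $\Xi_\zeta$ be the map $\omega\mapsto\Xi(\zeta\wedge\omega)$ on $\bigwedge^{2d-1}\mathbb C^q$. If $\Xi\ne0$, the subspace $\{\zeta:\Xi_\zeta=0\}$ has codimension at least $2d$. Otherwise the products $\zeta\wedge\omega$, with $\zeta$ in this subspace, would span $\bigwedge^{2d}\mathbb C^q$.

For $A$ of rank at least $2d$, put $\Xi(A)=\wedge^{2d}A/|\wedge^{2d}A|$. Since $|\wedge^jA|=s_1(A)\cdots s_j(A)$,

$$|\Xi(A)_\zeta|\le |A\zeta|/s_{2d}(A).\tag{2.4}$$

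Suppose that for each integer $l\ge1$ there is a space $W_l$ for which (2.3) cannot be achieved with $c=1/l$. Let $\mathcal X_l$ be the closure of the set of all $\Xi(A)$ with $A\in W_l+iW_l$ of rank at least $2d$. It is nonempty, since otherwise any common unit root would satisfy (2.3). Along a subsequence, $\mathcal X_l$ converges in the Hausdorff metric to a compact set $\mathcal X$ of operators of norm one.

The homogeneous polynomials of degree $t$, restricted to $\mathcal X_l$, form a space of dimension at most $(2dt+1)^{d-1}$. Indeed, composition with $\wedge^{2d}$ embeds this space in the forms of degree $2dt$ on $W_l+iW_l$. The same bound holds on $\mathcal X$, because linear independence there is witnessed by a nonzero determinant of values, which persists at nearby points of $\mathcal X_l$. The projective Zariski closure of $\mathcal X$ therefore has Hilbert function $O(t^{d-1})$, and so has dimension at most $d-1$.

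Consequently, the points $[\zeta]\in\mathbb P^{q-1}$ with $\Xi_\zeta=0$ for some $\Xi$ in this closure form a variety of dimension at most
$$(d-1)+(q-1-2d)=q-d-2.$$
Choose a subspace $E\subset\mathbb C^q$ of dimension $d+1$ whose projectivization misses this variety. By compactness, $|\Xi_\zeta|$ has a positive lower bound for unit $\zeta\in E$ and $\Xi\in\mathcal X_l$, uniformly for large $l$. But $E$ contains a common unit root of the forms in $W_l$. By (2.4), this contradicts the choice of $W_l$, and (2.3) follows.

Now let $H=\{A\zeta:A\in W\}$, and regard $\mathbb C^q$ as a real Euclidean space. Take an orthonormal basis of the orthogonal complement of $iH$ in $H+iH$. It has at most $d$ elements. Let their complex conjugates, completed by zero vectors, be the columns of $\Theta$. Orthogonality to $iH$ means that $\Theta^TA\zeta$ is real for $A\in W$. Moreover,

$$|\Theta^TA\zeta|=\operatorname{dist}(A\zeta,iH)\ge c\inf_{A'\in W}s_{2d}(A+iA')\ge c\,s_{4d-1}(A).$$

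The last step is (2.1), applied to $2A=(A+iA')+(A-iA')$. $\square$

The second lemma allows us to discard distant parameter values exactly.

**LEMMA 2.** *Let $b,\delta>0$, and let $J\ge1$ be an integer. There is a continuous function $G(v,M)$ on $\mathbb R\times\mathbb C$, entire in $M$, with the following properties.*

(i) *$G=1$ for $-b\le v\le0$, and $G=0$ for $v\le-b-\delta$.*

(ii) *$|G(v,M)|\le2\exp\big(4|M|\sqrt{J/\delta}\big)$ whenever $|M|^2\le\delta J/60$.*

(iii) *Let $\sigma$ be a complex measure on a compact set, and let $V$ and $M$ be continuous functions on that set, with $V$ real. If $\int e^{tM+t^2V/2}\,d\sigma=0$ for every $t\in\mathbb C$, then $\int G(V,M)\,d\sigma=0$.*

PROOF. Put $a_j=(\delta/8J)\min\{1,(J/j)^{3/2}\}$, so that $\sum_{j\ge1}a_j\le3\delta/8$. Let $\chi$ be the convolution of the indicator of $[-b-\delta/2,\delta]$ with all the uniform distributions on $[-a_j,a_j]$. Then $\chi$ is smooth and compactly supported, equals one near $[-b,0]$, and vanishes near $(-\infty,-b-\delta]$.

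Differentiating each of the first $j$ uniform factors once gives $|\chi^{(j)}|\le a_j^{-j}$. Hence $\chi(v)=\int\hat\chi(\omega)e^{i\omega v}d\omega$ with $\hat\chi(\omega)=O(e^{-c|\omega|^{2/3}})$, where the constants depend on $b,\delta,J$. We may therefore define

$$G(v,M)=\int\hat\chi(\omega)e^{i\omega v}\cosh\big(M\sqrt{2i\omega}\big)\,d\omega=\sum_{j\ge0}\chi^{(j)}(v)\frac{2^jM^{2j}}{(2j)!}.$$

The series gives (i). The integral gives (iii), by Fubini's theorem with $t=\pm\sqrt{2i\omega}$.

The terms with $j\le J$ have total modulus at most $\exp(4|M|\sqrt{J/\delta})$. For $j>J$ we have $a_j^{-1}\le8j^2/(\delta J)$ and $(2j)!\ge(2j/e)^{2j}$. The $j$th term is then at most $(30|M|^2/(\delta J))^j\le2^{-j}$ in modulus. This proves (ii). $\square$

The last lemma selects a direction in which the parameters of nearly maximal variance form small sets.

**LEMMA 3.** *Let $\lambda_j=(m_j,\Sigma_j)\in\Lambda(2n+1)$ for $j=1,2$, and let $K$ be a nonempty compact subset of $\lambda_1(D)\cup\lambda_2(D)$. There are $w\in\mathbb R^p$ and $C<\infty$ such that, with*

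$$V(m,\Sigma)=w^T\Sigma w-\max_{(m',\Sigma')\in K}w^T\Sigma'w,$$

$$D_j(\delta)=\{y\in D:\lambda_j(y)\in K,\ V(\lambda_j(y))\ge-4\delta\},$$

*the following statements hold.*

(i) *For every $\delta\ge0$, the set $D_j(\delta)$ has diameter at most $C\sqrt\delta$.*

(ii) *If $y_j^0\in D_j(0)$ for $j=1,2$, then $\Sigma_2(y_2^0)-\Sigma_1(y_1^0)$ has rank at most $2n$.*

PROOF. Suppose a set of matrices can be covered by $O(t^{-2n})$ balls of radius $t$ as $t\downarrow0$. Then almost every $w$ is annihilated by none of its members of rank greater than $2n$. To see this, fix $\alpha>0$. The vectors of the unit ball annihilated by some member with $s_{2n+1}\ge\alpha$ lie in $O(t^{-2n})$ sets of volume $O(t^{2n+1})$, and so form a null set.

This observation applies to the differences $\Sigma_2(y')-\Sigma_1(y)$. It also applies to the closure of the set of difference quotients of $\Sigma_j$ on $D$. These have the form

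$$S_j(y,\omega,t)=\int_0^1 d\Sigma_j(y+st\omega)[\omega]\,ds,\qquad |\omega|=1,\tag{2.5}$$

which is Lipschitz in $2n$ bounded parameters. Every matrix in this closure has rank greater than $2n$. By compactness, for almost every $w$ there is $c>0$ with

$$|(\Sigma_j(y)-\Sigma_j(y'))w|\ge c|y-y'|,\qquad y,y'\in D.\tag{2.6}$$

The function $H(w)=\max_Kw^T\Sigma w$ is convex. By Alexandrov's theorem [3], it has a second-order expansion almost everywhere. Choose such a point $w$ outside the null sets above. Since $H$ grows quadratically,
$$H(w+x)\le H(w)+x^T\nabla H(w)+C|x|^2\quad\text{for all }x.$$
For $(m,\Sigma)\in K$ we also have $H(w+x)\ge w^T\Sigma w+2x^T\Sigma w$. Optimizing in $x$ gives

$$|2\Sigma w-\nabla H(w)|^2\le-4C\,V(m,\Sigma).$$

Together with (2.6), this proves (i). It also shows that the matrix in (ii) annihilates $w$, which proves (ii). $\square$

**3. Main results.** Throughout this section, $\rho=40n+17$.

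**THEOREM 1.** *Let $\lambda,\lambda'\in\Lambda(\rho)$ and $\mu,\mu'\in\mathcal M(D)$. If $T(\lambda,\mu)=T(\lambda',\mu')$, then $\lambda_*\mu=\lambda'_*\mu'$. There is a unique bi-Lipschitz map $h$ from $\operatorname{supp}\mu$ onto $\operatorname{supp}\mu'$ such that*

$$\lambda'\circ h=\lambda\ \text{ on }\operatorname{supp}\mu,\qquad \mu'=h_*\mu.$$

*If (1.2) also holds, then $\mu=\mu'$ and $\lambda=\lambda'$ on $\operatorname{supp}\mu$.*

PROOF. Both functions are bi-Lipschitz onto their images. Once $\lambda_*\mu=\lambda'_*\mu'$ is known, the other assertions follow with $h=(\lambda')^{-1}\circ\lambda$.

Write $\lambda_1=\lambda$ and $\lambda_2=\lambda'$. Suppose that $\nu=\lambda_*\mu-\lambda'_*\mu'$ is nonzero, and let $K$ be its support. Integrating the two mixtures against $e^{\xi^Tx}$ gives

$$\int_K\exp\{\xi^Tm+\tfrac12\xi^T\Sigma\xi\}\,d\nu=0,\qquad\xi\in\mathbb C^p.\tag{3.1}$$

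Take $w$ and $V$ from Lemma 3. Apart from (3.1), we shall use only that the sets $\lambda_j(D_j(\delta))$ cover $K\cap\{V\ge-4\delta\}$. If one of the sets $D_j(0)$ is empty, then so is $D_j(\delta)$ for small $\delta$, and we replace that function by the other one. We may thus assume that both points $y_j^0$ exist and that
$$\Gamma_0=\Sigma_2(y_2^0)-\Sigma_1(y_1^0)$$
has rank at most $2n$.

We choose, in order, a small $\kappa>0$, a small $\delta\le\kappa^4$, a point $z_1\in K$, and a parameter $R\to\infty$. The positive constants $c,C$, and those implicit in $O(\cdot)$, are independent of all four. A quantity is called *negligible* if, with $\kappa,\delta,z_1$ fixed, it tends to zero faster than every power of $1/R$, uniformly on the set concerned. We abbreviate $D_j(\delta)$ to $D_j$.

(i) *Choice of a point.* Let $Q$ be one more than the dimension of the space of pairs $(m,\Sigma)$. Let $B(z,t)$ denote a closed ball in that space. By the differentiation theorem for Radon measures [3], for $|\nu|$-almost every $z$,

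$$\frac{\nu(B(z,t))}{|\nu|(B(z,t))}\to\pm1,\qquad \frac{|\nu|(B(z,t))}{t^Q}\to\infty\qquad(t\downarrow0).\tag{3.2}$$

The set $K\cap\{V>-\delta\}$ has positive $|\nu|$-measure, so it contains such a point $z_1$. After relabelling the functions and changing the sign of $\nu$ if necessary, $z_1=\lambda_1(y_1)$ with $y_1\in D_1$, and the first limit is $+1$.

Maximize the second ratio in (3.2) over $t\ge t_0$, and let $t_0\downarrow0$. This gives a sequence $\varepsilon\to0$ along which $\mathfrak m=|\nu|(B(z_1,\varepsilon))$ satisfies

$$\mathfrak m\ge\varepsilon^Q,\qquad |\nu|(B(z_1,t\varepsilon))\le t^Q\mathfrak m\quad(t\ge1).\tag{3.3}$$

We set $R=\kappa/\varepsilon^2$.

(ii) *Choice of a companion point.* Put $r=20n+9$, so that $\rho=2r-1$. Let $y_2$ minimize $s_r(\Sigma_2(y)-\Sigma_1(y_1))$ over $D_2$, and write
$$z_2=\lambda_2(y_2),\qquad z_2-z_1=(g,\Gamma).$$
For any $z\in K$, write $z-z_1=(a,A)$. We claim that

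$$s_r(A)\ge c|y-y_j|\qquad\text{if }z=\lambda_j(y),\ y\in D_j.\tag{3.4}$$

For $j=1$ this follows from (1.3). For $j=2$, (2.1) and the minimality of $y_2$ give
$$c_0|y-y_2|\le s_{2r-1}(A-\Gamma)\le s_r(A)+s_r(\Gamma)\le2s_r(A).$$
In particular, $z_1\notin\lambda_2(D_2)$ unless $z_2=z_1$.

Next choose a real vector $u$ and a complex number $\tau$ with $|\tau|=R^{1/4}$, as follows.

- If $\Gamma\ne0$, take a unit vector $u$ with $u^T\Gamma u\ne0$, and take $\tau$ with $\tau^2u^T\Gamma u<0$.
- If $\Gamma=0$ and $g\ne0$, take $u=-g/|g|$ and $\tau>0$.
- If $z_2=z_1$, take $u=0$ and $\tau>0$.

Put $\omega_1=0$ and $\omega_2=\tau u^Tg+\frac12\tau^2u^T\Gamma u$. Then

$$\omega_j=0\ \text{ if }z_j=z_1,\qquad e^{\omega_2}\ \text{ is negligible if }z_2\ne z_1.\tag{3.5}$$

(iii) *Coordinates on the two images.* Let $W$ be spanned by $\Gamma$ and the ranges of the differentials $d\Sigma_1(y_1)$ and $d\Sigma_2(y_2)$. Its dimension is at most $d=2n+1$. For $z=\lambda_j(y)$ with $y\in D_j$, Taylor's formula at $y_j$ gives

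$$A=A^0+O(|y-y_j|^2),\qquad A^0=\Sigma_j(y_j)-\Sigma_1(y_1)+d\Sigma_j(y_j)[y-y_j]\in W.\tag{3.6}$$

Let $F\subset\mathbb R^p$ consist of the vectors orthogonal to $Ww$, to $Wu$, to $g$ and to the range of $\Gamma_0$. Its codimension is at most $6n+3$, and $\dim F\ge4d$. Let $P$ be the orthogonal projection onto $F$. Apply Lemma 1 to the compressions to $F$ of the matrices in $W$. The resulting vector $\zeta$ and the columns of $\Theta$ lie in $F+iF$. Define

$$\beta=\Theta^TA^0\zeta\in\mathbb R^d.$$

The matrix $A^0-PA^0P$ has rank at most $12n+6$, and $(4d-1)+(12n+6)=r$. Hence (2.1) and (2.2) give $|\beta|\ge c\,s_r(A^0)$.

By Lemma 3, $|y-y_j|\le C\sqrt\delta$ and $|\Gamma-\Gamma_0|\le C\sqrt\delta$. Since $\Gamma_0P=0$, (3.4) and (3.6) imply, for small $\delta$,

$$|PA^0P|\le C\sqrt\delta,\qquad c|y-y_j|\le|\beta|\le C\sqrt\delta.\tag{3.7}$$

If $z_j=z_1$, then also $|\beta|\le C|y-y_j|$, so that

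$$c|z-z_1|\le|\beta|\le C|z-z_1|.\tag{3.8}$$

The uniformity in Lemma 1 is what makes these constants independent of $z_1$.

(iv) *The test function.* For $k\in\mathbb C^d$ with $|k|\le2$, set

$$\eta=\zeta+i\Theta k,\qquad \xi=\sqrt R\,\eta+\tau u,$$

$$\Psi=\xi^Ta+\tfrac12\xi^TA\xi,\qquad M=w^Ta+w^TA\xi.$$

Let $z=\lambda_j(y)$ with $y\in D_j$. The definition of $F$, together with (2.2), (3.6) and (3.7), gives

$$\tfrac12\eta^TA\eta=ik^T\beta+O(\sqrt\delta\,|k|^2+|\beta|^2),$$

$$\eta^Ta=O(|\beta|),\qquad |u^TA\eta|+|w^TA\eta|=O(|\beta|^2),$$

$$\tau u^Ta+\tfrac12\tau^2u^TAu=\omega_j+O(\sqrt R\,|\beta|).$$

It follows that

$$\Psi=iRk^T\beta+\omega_j+O\big(R\sqrt\delta\,|k|^2+R|\beta|^2+\sqrt R\,|\beta|\big),\tag{3.9}$$

$$M=O\big(R^{1/4}+\sqrt R\,|\beta|^2\big).\tag{3.10}$$

In particular, $|M|\le C_1\delta\sqrt R$ for large $R$, where $C_1$ is independent of $\kappa,\delta,z_1$.

Choose $b\in\{\delta,3\delta\}$ so that the layer $\{-b-\delta\le V\le-b\}$ does not contain $z_2$. It does not contain $z_1$ either. Take $G$ from Lemma 2 with $J=\lceil60C_1^2R\delta\rceil$. By (3.10), on $K\cap\{V\ge-4\delta\}$ and for large $R$,

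$$|G(V,M)|\le2\exp\{CR^{3/4}+CR|\beta|^2\}.\tag{3.11}$$

For every $z\in K$, define

$$\Phi_R(z)=\Big(\frac{R\kappa}{2\pi}\Big)^{d/2}\int_{k\in\mathbb R^d,\ |k|\le1}\exp\{-\tfrac12R\kappa\,k^Tk+\Psi\}\,G(V,M)\,dk.$$

Apply (3.1) at $\xi+tw$, and remove the factors that do not depend on $z$. The result is
$$\int e^{tM+t^2V/2}\,e^\Psi\,d\nu=0,\qquad t\in\mathbb C.$$
Lemma 2(iii), followed by integration in $k$, yields

$$\int_K\Phi_R\,d\nu=0.\tag{3.12}$$

(v) *Concentration of the test function.* We have $\Phi_R=0$ where $V\le-b-\delta$. Every other point of $K$ is of the form $\lambda_j(y)$ with $y\in D_j$.

For such a point, translate the domain of integration by $i\beta/\kappa$. This is done by applying Cauchy's theorem on each chord of the unit ball parallel to $\beta$. Since $|\beta|/\kappa\le C\kappa$, the contours stay in $|k|\le2$. For $k=k'+is\beta/\kappa$, with $k'$ real and $0\le s\le1$,

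$$-\tfrac12\kappa k^Tk+ik^T\beta=-\tfrac12\kappa|k'|^2-\big(s-\tfrac12s^2\big)\frac{|\beta|^2}{\kappa}+i(1-s)k'^T\beta.$$

On the connecting segments $|k'|=1$. By (3.9), (3.11) and $\sqrt\delta\le\kappa^2$, the integrand there has modulus at most $e^{-R\kappa/4}$ for small $\kappa$ and large $R$. These segments make a negligible contribution.

On the translated ball put $X=\beta/\varepsilon$ and $Y=\sqrt{R\kappa}\,k'$. The three error terms in (3.9) are at most $\kappa(|X|^2+|Y|^2)$, $\kappa|X|^2$ and $\sqrt\kappa\,|X|$, respectively. Thus, up to a negligible term, $\Phi_R(z)$ equals

$$\frac{e^{\omega_j}}{(2\pi)^{d/2}}\int_{|Y|\le\sqrt{R\kappa}}\exp\Big\{-\frac{|X|^2+|Y|^2}{2}+O\big(\sqrt\kappa\,(1+|X|^2+|Y|^2)\big)\Big\}\,G(V,M)\,dY.\tag{3.13}$$

The part of $K$ in the layer $\{-b-\delta\le V\le-b\}$ is compact and misses $z_1$ and $z_2$. By (3.7), $|\beta|$ has a positive lower bound there, independent of $R$. So $|X|^2$ is at least a positive multiple of $R$. Since $R|\beta|^2=\kappa|X|^2$, (3.11) and (3.13) show that $\Phi_R$ is negligible on the layer.

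Where $V>-b$ we have $G=1$. Using $|e^t-1|\le|t|e^{|t|}$ in (3.13), we obtain for small $\kappa$

$$\Phi_R(z)=e^{\omega_j}\Big[e^{-|X|^2/2}+O\big(\sqrt\kappa\,e^{-|X|^2/4}\big)\Big]+\text{a negligible term}.\tag{3.14}$$

(vi) *Conclusion.* Let $K_*$ be the set of points with $V>-b$ that belong to $\lambda_j(D_j)$ for some $j$ with $z_j=z_1$. By the observation after (3.4), it is a neighborhood of $z_1$ in $K$. Put $\gamma_R=e^{-|X|^2/2}$ on $K_*$, using $j=1$ when there is a choice, and put $\gamma_R=0$ elsewhere.

Write $\ell(z)=|z-z_1|/\varepsilon$. By (3.8), for large $R$,

$$0\le\gamma_R\le e^{-c\ell^2}\ \text{ on }K,\qquad \gamma_R\ge c\ \text{ on }K\cap\{\ell\le1\}.$$

By (3.5) and step (v), uniformly on $K$,

$$|\Phi_R-\gamma_R|\le C\sqrt\kappa\,e^{-c\ell^2}+o(\varepsilon^Q).$$

Summing (3.3) over annuli gives $\int e^{-c\ell^2}d|\nu|\le C\mathfrak m$. For the negative part of $\nu$ we have $\int e^{-c\ell^2}d\nu^-=o(\mathfrak m)$. Indeed, (3.2) and (3.3) give $\nu^-\{\ell\le L\}=o(\mathfrak m)$ for each fixed $L$, and (3.3) controls the tail uniformly as $L\to\infty$. Therefore

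$$\operatorname{Re}\int_K\Phi_R\,d\nu\ge\big(c-C\sqrt\kappa-o(1)\big)\mathfrak m.$$

If $\kappa$ was chosen small enough, the right side is eventually positive. This contradicts (3.12). $\square$

We next show that, for large $p$, the rank condition excludes only exceptional functions.

**THEOREM 2.** *Condition (1.3) is preserved, with a smaller $c_0$, by perturbations of $\Sigma$ with sufficiently small Lipschitz constant. If $p\ge42n+16$ and $(m,\Sigma)\in\mathcal L$, then $\Sigma+L$ satisfies (1.3) for Lebesgue-almost every linear map $L$ from $\mathbb R^n$ to the symmetric matrices. For such $p$, the class $\Lambda(\rho)$ is therefore open and dense in $\mathcal L$, with the Lipschitz norm for $m$ and the $C^{1,1}$ norm for $\Sigma$.*

PROOF. The first assertion follows from (2.1).

The symmetric matrices of rank less than $\rho$ form a finite union of manifolds of codimension at least $j(j+1)/2$, where $j=p-\rho+1\ge2n$. This codimension exceeds $2n$. In the notation of (2.5), the difference quotients of $\Sigma+L$ and their limits are $S(y,\omega,t)+L\omega$. Here $(y,\omega,t)$ ranges over a compact subset of a $2n$-dimensional manifold.

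If one of these matrices has rank less than $\rho$, then $L$ is determined, in a locally Lipschitz way, by that matrix, by $(y,\omega,t)$ and by the restriction of $L$ to $\omega^\perp$. The total number of these parameters is less than the dimension of the space of maps $L$. The exceptional maps therefore form a null set. For any other $L$, compactness gives (1.3). Finally, small $L$ preserve positive definiteness on $D$. $\square$

Continuity follows from uniqueness by the compactness argument of [2, Theorem 2]. Fix $c_0,C_0>0$. Let $\Lambda^*$ consist of the $\lambda\in\mathcal L$ that satisfy (1.3) with constant $c_0$, have $\Sigma\ge c_0I$ on $D$, and have both norms in Theorem 2 bounded by $C_0$.

**THEOREM 3.** *Let $\lambda_l,\lambda\in\Lambda^*$ and $\mu_l,\mu\in\mathcal P(D)$. If $T(\lambda_l,\mu_l)\to T(\lambda,\mu)$ pointwise, then $(\lambda_l)_*\mu_l\to\lambda_*\mu$ weakly. Suppose also that all these functions lie in a uniformly closed subset of $\Lambda^*$ in which every pair satisfies (1.2). Then $\mu_l\to\mu$ weakly and $\lambda_l\to\lambda$ uniformly on $\operatorname{supp}\mu$.*

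PROOF. By the Arzelà–Ascoli theorem, $\Lambda^*$ is compact for uniform convergence on $D$. The set $\mathcal P(D)$ is weakly compact. Every subsequential limit $(\lambda',\mu')$ satisfies $T(\lambda',\mu')=T(\lambda,\mu)$, and Theorem 1 applies to it. $\square$

**4. Additional results.**

(a) *The order of the rank.* For $n\ge4$, Theorem 1 is false with $\rho=n-\lceil\sqrt{2n}\,\rceil$, even for one fixed affine $\lambda$ and probability measures.

To see this, take $p=n-1$ and $j=\lceil\sqrt{2n}\,\rceil$. The symmetric matrices of rank at most $p-j$ form a cone of codimension $j(j+1)/2>n$. Hence there are symmetric $A_1,\dots,A_n$ all of whose nontrivial real combinations have rank at least $n-j$. On a small ball $D$ centered at the origin,
$$\lambda(y)=\Big(0,\ I+\sum_i y_iA_i\Big)$$
belongs to $\Lambda(n-j)$.

The $n$ polynomials $q_i(\xi)=\xi^TA_i\xi$ depend on only $n-1$ variables, so $\Pi(q_1,\dots,q_n)=0$ for some nonzero real polynomial $\Pi$. Take a nonzero smooth $\varphi$ supported inside $D$, and put $\sigma(dy)=\Pi(-2\nabla)\varphi(y)\,dy$. This measure is nonzero, as its Fourier transform shows. Integration by parts gives

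$$\int e^{y^Tq(\xi)/2}\,\sigma(dy)=\Pi(q(\xi))\int e^{y^Tq(\xi)/2}\varphi(y)\,dy=0.$$

Thus $T(\lambda,\sigma)=0$ and $\sigma(D)=0$. The normalized positive and negative parts of $\sigma$ are distinct probability measures with the same mixture. The smallest $\rho$ for which Theorem 1 holds for all $p$ is therefore of exact order $n$.

(b) *The condition on the competitor.* The rank condition cannot be imposed on only one of $\lambda$ and $\lambda'$. By [7, Corollary 5.6], a single scalar Gaussian density can be written as a nontrivial mixture along a parabolic arc. After adding independent coordinates and making an affine change of variable, the same is true of every $p$-variate Gaussian density. So uniqueness against unrestricted smooth competitors already fails when $\mu$ is a point mass.

(c) *A known parameter function.* For a fixed $\lambda\in\Lambda(6n-1)$, the map $\mu\mapsto T(\lambda,\mu)$ is injective on $\mathcal M(D)$. In the proof of Theorem 1 there is now only one image and no companion point. We take $u=0$, $W=d\Sigma(y_1)[\mathbb R^n]$, $d=n$ and $F=(Ww)^\perp$. Step (iii) then needs only the singular value of index $(4n-1)+2n=6n-1$, and the remaining steps are unchanged.

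(d) *Examples.* Let $\mathcal S$ be a linear space of symmetric matrices whose nonzero members have rank at least $\rho$. By compactness of its unit sphere, every bi-Lipschitz map of $D$ into a translate of $\mathcal S$ satisfies (1.3). Two instances are the following.

- *Variance components.* Take the span of mutually orthogonal projections, each of rank at least $\rho$.
- *Stationary $l$-dependent sequences.* Take the symmetric Toeplitz matrices that vanish beyond lag $l$, with $p\ge\rho+l$. A nonzero member contains a nonsingular triangular submatrix of order at least $p-l$.

By Theorem 2, small Lipschitz perturbations of these models also satisfy (1.3). The two functions compared in Theorem 1 need not come from the same model.

**5. Concluding remarks.** When $p\ge42n+16$, the identifiability asserted by Bruni and Koch holds on an explicit open dense class of Lipschitz means and $C^{1,1}$ covariances. It holds there for all signed mixing measures, and the only ambiguity is the labelling of the latent variable.

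Three questions remain. The constant $40$ has not been optimized, and Section 4(a) shows only that it cannot be taken below $1$. The proof uses a quadratic remainder in (3.6), so it does not reach the $C^1$ covariance functions considered in [2]. Finally, Theorem 3 gives no modulus of continuity, and hence no rate of estimation.
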